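# HORN'S PROBLEM FOR THE WASSERSTEIN BARYCENTER OF GAUSSIAN MEASURES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We fix the eigenvalues of $n$ positive definite matrices and ask which spectra the Wasserstein barycenter of the corresponding Gaussian measures can have. The square roots of its eigenvalues are compared with the Horn polytope of the weighted sum of the square roots of the data. Every upper Horn inequality remains valid, whereas a facet-defining lower one remains valid exactly when it is a Weyl inequality. The range of each single eigenvalue is nevertheless the one given by the Horn polytope, and it can be computed by linear programming. Deciding whether a whole spectrum occurs is NP-hard, even for two well-conditioned matrices and at inverse polynomial accuracy.

*2020 Mathematics Subject Classification.* 15A42, 49Q22, 68Q17.

*Key words and phrases.* $n$-coupling problem, Wasserstein barycenter, Horn inequalities, Weyl inequalities, inverse eigenvalue problem.

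## 1. Introduction

Let $\mathbb P$ be the cone of $d\times d$ positive definite matrices over a fixed field, $\mathbb R$ or $\mathbb C$. The $L^2$-Wasserstein distance between centered Gaussian measures with covariances $A,B\in\mathbb P$ is

$$d_W(A,B)=\big[\operatorname{tr}(A+B)-2\operatorname{tr}(A^{1/2}BA^{1/2})^{1/2}\big]^{1/2}.$$

Let $n\ge2$, let $\omega=(w_1,\dots,w_n)$ be a positive probability vector, and let $\mathbb A=(A_1,\dots,A_n)\in\mathbb P^n$. The $n$-coupling problem amounts to finding the barycenter

$$\Omega(\omega;\mathbb A)=\arg\min_{X\in\mathbb P}\sum_{j=1}^n w_j\,d_W^2(X,A_j), \tag{1}$$

which exists and is unique [1, 5]. Kum and Yun [17] compute it by gradient projection onto the Löwner interval

$$\mathcal D=[\alpha_*I,\beta_*I],\qquad \sqrt{\alpha_*}=\sum_jw_j\sqrt{\lambda_{\min}(A_j)},\quad \sqrt{\beta_*}=\sum_jw_j\sqrt{\lambda_{\max}(A_j)}, \tag{2}$$

which contains the barycenter. Their test data are produced by drawing spectra and then rotating them. The set $\mathcal D$ is unaffected by the rotations, but it uses only two eigenvalues of each matrix. This suggests a question: *what do the full spectra of the data determine about the spectrum of the barycenter?*

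Write $\lambda(A)$ for the decreasing vector of eigenvalues of $A$. For positive decreasing vectors $a_j=(a_{j1},\dots,a_{jd})$ and $a=(a_1,\dots,a_n)$, put

$$\begin{aligned}
\mathcal W(a)&=\big\{\lambda(\Omega(\omega;\mathbb A)^{1/2}):\ \lambda(A_j^{1/2})=a_j\big\},\\
\mathcal H(a)&=\Big\{\lambda\Big(\sum_jw_jP_j\Big):\ P_j=P_j^*,\ \lambda(P_j)=a_j\Big\}.
\end{aligned}$$

The question concerns $\mathcal W(a)$. For commuting data $\Omega^{1/2}=\sum_jw_jA_j^{1/2}$, so the natural object of comparison is $\mathcal H(a)$. This is the polytope of Horn's problem [10], which was solved by Klyachko [14] and by Knutson and Tao [15]; see [7].

Earlier spectral bounds for $\Omega$ concern extreme eigenvalues, determinants and majorization. Extreme eigenvalues control the convergence rates in [2], and (2) is also the enclosure used in the recent paper [12]. A determinant bound is given in [3] and Löwner bounds in [11]. Bhatia, Jain and Lim [6] prove that $\Omega$ weakly log-majorizes the log-Euclidean mean, and that it dominates $(\sum_jw_jA_j^{1/2})^2$ in trace and in operator norm. Recent work in neighboring directions includes [19, 20]. To our knowledge, neither the set $\mathcal W(a)$ nor the range of an intermediate eigenvalue of $\Omega$ has been studied.

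Our answer has three parts. First, we determine which of the inequalities defining $\mathcal H(a)$ hold for $c\in\mathcal W(a)$. All the upper ones do, by a simple argument. Among the facet-defining lower ones, exactly Weyl's inequalities survive. In particular,

$$\sum_jw_ja_{j,i_j}\le c_k\le\sum_jw_ja_{j,l_j}\qquad\text{whenever}\quad \sum_j(d-i_j)\le d-k,\quad \sum_j(l_j-1)\le k-1. \tag{3}$$

The other lower inequalities hold in quadratic and multiplicative forms. Second, although $\mathcal W(a)$ and $\mathcal H(a)$ have only finitely many common points, they have the same projection on every coordinate axis. This gives the exact range of each eigenvalue of $\Omega$. Third, membership in $\mathcal W(a)$ is NP-hard, while membership in $\mathcal H(a)$ can be decided in polynomial time.

Section 2 recalls Horn's theorem and proves a rigidity estimate. Section 3 treats the Horn inequalities, Section 4 the individual eigenvalues, and Section 5 the hardness of the joint problem. Two examples are worked out in Section 6, and Section 7 contains closing remarks.

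## 2. The $n$-coupling problem and the Horn polytope

By the gradient equation for (1) (see [5, 17]), a matrix $X\in\mathbb P$ equals $\Omega(\omega;\mathbb A)$ if and only if there are $T_1,\dots,T_n\in\mathbb P$ with

$$T_jXT_j=A_j,\qquad \sum_jw_jT_j=I. \tag{4}$$

Here $T_j=A_j\#X^{-1}$ is the optimal transport map. We keep the notation

$$C=X^{1/2},\qquad c=\lambda(C),\qquad P_j=A_j^{1/2},\qquad Q=\sum_jw_jP_j,\qquad M_j=T_jC.$$

Thus $M_j$ has singular values $a_j$, and $\sum_jw_jM_j=C$. Inequalities between vectors are entrywise. Standard matrix inequalities are used as in [4].

**Definition.** Let $1\le r\le d$, and let $I_j=\{i_{j1}<\dots<i_{jr}\}$ and $K=\{k_1<\dots<k_r\}$ be subsets of $\{1,\dots,d\}$. We call $(I_1,\dots,I_n;K)$ a *Horn system of order $r$* if, for all complete flags $F^1,\dots,F^n,G$ in $\mathbb C^d$, some $r$-dimensional subspace $L$ satisfies

$$\dim(L\cap F^j_{i_{jp}})\ge p,\qquad \dim(L\cap G_{d+1-k_p})\ge r+1-p\qquad\text{for all } j,p. \tag{5}$$

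The subscript of a member of a flag is its dimension.

A Horn system has a *lower* and an *upper* inequality:

$$\sum_{k\in K}q_k\ge\sum_jw_j\sum_{i\in I_j}a_{ji}, \tag{6}$$

$$\sum_{k\notin K}q_k\le\sum_jw_j\sum_{i\notin I_j}a_{ji}. \tag{7}$$

They are equivalent under the trace identity $\sum_kq_k=\sum_jw_j\sum_ia_{ji}$. The systems of order one are those with $\sum_j(d-i_{j1})\le d-k_1$, and for them (6) is Weyl's lower inequality. The definition of $\mathcal H(a)$ makes sense for decreasing real vectors of any sign, and the following is known.

**Theorem 2.1** ([14, 15]; see [7]). *The set $\mathcal H(a)$ is the same over $\mathbb R$ and over $\mathbb C$. It is the convex polytope of decreasing vectors $q$ that satisfy the trace identity and all the inequalities (6). It is also the projection of a polyhedron given by an explicit linear system of size $O(nd^2)$.*

For $n=2$, the first assertion is [7, Theorem 3] and the last is the hive model of [15]. Both extend to every $n$ by adding one summand at a time.

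The tuples $(a_1,\dots,a_n,q)$ with $q\in\mathcal H(a)$ form a polyhedral cone of dimension $(n+1)d-1$. We call an inequality (6) of order $r<d$ *essential* if it defines a facet of this cone. These facets are described in [16].

**Lemma 2.2.** *If $H_j$ are Hermitian and $\lambda(H_j)\le a_j$, then $\lambda(\sum_jw_jH_j)\le q$ for some $q\in\mathcal H(a)$. The same holds with both inequalities reversed.*

*Proof.* Replace the eigenvalues of $H_j$ by $a_j$, keeping the eigenvectors, and apply Weyl's monotonicity principle. □

Call $(P_1,\dots,P_n)$ *stationary* if $Q$ commutes with every $P_j$. The $P_j$ need not commute with one another.

**Proposition 2.3.** *If $\Lambda\ge\max_ja_{j1}$, then*

$$\sum_jw_j\|M_j-P_j\|_F^2\le2\Lambda\,(\operatorname{tr}Q-\operatorname{tr}C). \tag{8}$$

*We have $\operatorname{tr}C=\operatorname{tr}Q$ if and only if $(P_j)$ is stationary, and then $C=Q$. Consequently $\mathcal W(a)\cap\mathcal H(a)$ consists of the vectors $\lambda(Q)$ of stationary tuples, and it is finite.*

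*Proof.* Since $M_jM_j^*=P_j^2$, we have $M_j=P_jU_j$ with $U_j$ unitary. Hence

$$\|M_j-P_j\|_F^2\le\Lambda\,\|P_j^{1/2}(U_j-I)\|_F^2=2\Lambda\,(\operatorname{tr}P_j-\operatorname{Re}\operatorname{tr}M_j).$$

Summing with the weights $w_j$ gives (8).

If the traces agree, then $M_j=P_j$ and $C=Q$. Moreover $CP_j=CT_jC$ is Hermitian, so $Q$ commutes with $P_j$. Conversely, for a stationary tuple, (4) holds with $X=Q^2$ and $T_j=P_jQ^{-1}$.

The description of the intersection now follows from the trace identity. Finally, each eigenspace $E$ of $Q$ in a stationary tuple reduces all the $P_j$. Its eigenvalue is therefore $(\dim E)^{-1}\sum_jw_j\operatorname{tr}(P_j|_E)$, which can take only finitely many values. □

## 3. Horn inequalities

The classical proof of (6), which goes back to Hersch and Zwahlen [9], compresses all the matrices to a subspace satisfying (5). Equation (4) is not preserved by compression. We therefore move the flags by the transport maps and compress the *inverses* of these maps. In this section real matrices are regarded as complex when necessary.

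Let $u_{j1},\dots,u_{jd}$ be orthonormal eigenvectors of $A_j$ for the eigenvalues $a_{j1}^2,\dots,a_{jd}^2$, and set

$$F^j_i=T_j\operatorname{span}\{u_{j1},\dots,u_{ji}\}. \tag{9}$$

Let $G_m$ be spanned by the last $m$ vectors of an orthonormal eigenbasis of $X$, ordered by decreasing eigenvalue.

**Lemma 3.1.** *Let $V$ be a $d\times r$ matrix with orthonormal columns and range $L$. Put*

$$Y=V^*XV,\qquad S_j=(V^*T_j^{-1}V)^{-1},\qquad R_j=(S_jYS_j)^{1/2}.$$

*Then $\sum_jw_jS_j\le I$. Moreover, $\dim(L\cap F^j_i)\ge p$ implies $\lambda_p(R_j)\ge a_{ji}$.*

*Proof.* A Schur complement is at most the corresponding diagonal block, so $S_j\le V^*T_jV$. The first claim follows from (4).

The vectors $y$ with $x:=VS_jy\in F^j_i$ form a space of dimension at least $p$. For such $y$, the vector $u=T_j^{-1}x$ lies in $\operatorname{span}\{u_{j1},\dots,u_{ji}\}$, and $V^*u=y$. Hence

$$\langle y,R_j^2y\rangle=\langle x,Xx\rangle=\langle u,A_ju\rangle\ge a_{ji}^2\|u\|^2\ge a_{ji}^2\|y\|^2.$$

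The Courant–Fischer principle gives the second claim. □

The next lemma draws consequences from $\sum_jw_jS_j\le I$. When this sum equals $I$, parts (a) and (b) are in [6, Theorem 2] and part (d) is in [3].

**Lemma 3.2.** *Let $Y,S_1,\dots,S_n$ be positive definite $r\times r$ matrices with $\sum_jw_jS_j\le I$. Put $R_j=(S_jYS_j)^{1/2}$ and $R=\sum_jw_jR_j$. Then*

(a) $\lambda_1(R)^2\le\lambda_1(Y)$;

(b) $\operatorname{tr}R^2\le\operatorname{tr}Y$;

(c) $\operatorname{tr}R\le\sqrt n\,\operatorname{tr}Y^{1/2}$;

(d) $\sum_jw_j(\det R_j)^{1/r}\le(\det Y)^{1/(2r)}$.

*Proof.* (a) From $R_j^2\le\lambda_1(Y)S_j^2$ we get $R_j\le\lambda_1(Y)^{1/2}S_j$. Now sum over $j$.

(b) Write $R_j=S_jY^{1/2}U_j$ with $U_j$ unitary. By the Cauchy–Schwarz inequality,

$$\operatorname{tr}R^2=\sum_jw_j\operatorname{tr}(RR_j)\le\sum_jw_j\|S_j^{1/2}R\|_F\,\|S_j^{1/2}Y^{1/2}\|_F\le(\operatorname{tr}R^2)^{1/2}(\operatorname{tr}Y)^{1/2}.$$

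(c) Since $(w_jS_j)^2\le w_jS_j$,

$$w_j\operatorname{tr}R_j=\operatorname{tr}\big(Y^{1/2}(w_jS_j)^2Y^{1/2}\big)^{1/2}\le\operatorname{tr}\big(Y^{1/2}w_jS_jY^{1/2}\big)^{1/2}.$$

By concavity and monotonicity of $Z\mapsto\operatorname{tr}Z^{1/2}$, the sum over $j$ is at most $n\operatorname{tr}(Y/n)^{1/2}$.

(d) We have $\det R_j=\det S_j\,(\det Y)^{1/2}$. Minkowski's determinant inequality gives $\sum_jw_j(\det S_j)^{1/r}\le1$. □

**Theorem 3.3.** *Let $c\in\mathcal W(a)$.*

(i) *There is $q\in\mathcal H(a)$ with $c\le q$. Hence $c$ satisfies every upper inequality (7).*

(ii) *For every Horn system of order $r$,*

$$\sum_jw_j\sum_{i\in I_j}a_{ji}\le\min\Big\{\Big(r\sum_{k\in K}c_k^2\Big)^{1/2},\ \sqrt{\min(n,r)}\sum_{k\in K}c_k\Big\}, \tag{10}$$

$$\sum_jw_j\Big(\prod_{i\in I_j}a_{ji}\Big)^{1/r}\le\Big(\prod_{k\in K}c_k\Big)^{1/r}. \tag{11}$$

*In particular, (3) holds. For $r=d$, the factor $\sqrt{\min(n,d)}$ is best possible.*

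*Proof.* (i) We have $C=\sum_jw_j(M_j+M_j^*)/2$. The Fan–Hoffman inequality [4, Proposition III.5.1] gives $\lambda((M_j+M_j^*)/2)\le a_j$. Apply Lemma 2.2.

(ii) Choose $L$ satisfying (5) for the flags (9) and $G$. Lemma 3.1 gives $\lambda_p(R_j)\ge a_{j,i_{jp}}$, and the Courant–Fischer principle gives $\lambda_p(Y)\le c_{k_p}^2$. The left side of (10) is thus at most $\operatorname{tr}R$. By Lemma 3.2(b),

$$\operatorname{tr}R\le(r\operatorname{tr}R^2)^{1/2}\le\Big(r\sum_{k\in K}c_k^2\Big)^{1/2}\le\sqrt r\sum_{k\in K}c_k.$$

Part (c) of that lemma completes (10), and part (d) gives (11). The lower bound in (3) is the case $r=1$. The upper bound follows from (i) and Weyl's inequality for sums.

For sharpness, let $m=\min(n,d)$. Take nonzero orthogonal projections $E_1,\dots,E_m$ with sum $I$, and put $E_j=0$ for $j>m$. Choose a unit vector $v$ with $\|E_jv\|^2=1/m$ for $j\le m$. Set

$$w_jT_j=(1-\epsilon)E_j+\epsilon I/n,\qquad C=vv^*+\epsilon I,\qquad A_j=T_jC^2T_j.$$

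The barycenter is $C^2$ by (4). As $\epsilon\downarrow0$, we have $\operatorname{tr}C\to1$ and $\sum_jw_j\operatorname{tr}A_j^{1/2}\to\sum_j\|E_jv\|=\sqrt m$. □

Beyond order one, some modification of the lower inequalities is necessary.

**Theorem 3.4.** *Consider a lower inequality (6) that is essential or has order $d$. It holds on $\mathcal W(a)$ for all $a$ if and only if its order is one. When it fails, it fails for data arbitrarily close to $(I,\dots,I)$.*

*Proof.* Order one is covered by Theorem 3.3. For $r=d\ge2$, take noncommuting $P_1,P_2$ near $I$ and $P_j=I$ for $j>2$. This tuple is not stationary, so $\operatorname{tr}C<\operatorname{tr}Q$ by Proposition 2.3.

Let $2\le r<d$. The facet spans the subspace on which both (6) and (7) are equalities. A linear form vanishing there is a combination of these two equations. Its $q$-coefficients are therefore constant on $K$, and it is zero if its $a$-coefficients are zero. It follows that none of the forms

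$$q_k-q_l\quad(k\ne l),\qquad q_{k_1}-\sum_jw_ja_{j,i_j}\quad(1\le i_1,\dots,i_n\le d) \tag{12}$$

vanishes identically on the facet. Choose a point $(b_1,\dots,b_n,q)$ of the facet at which they are all nonzero. Choose Hermitian $H_j$ with $\lambda(H_j)=b_j$ such that $H=\sum_jw_jH_j$ has spectrum $q$.

We first recall why these matrices split (compare [7, Theorem 5]). Take $L$ satisfying (5) for the flags of top eigenvectors of the $H_j$ and of bottom eigenvectors of $H$. For each $j$, the space $L$ has an orthonormal basis $(v_p)$ with $\langle v_p,H_jv_p\rangle\ge b_{j,i_{jp}}$, each $v_p$ lying in the span of the first $i_{jp}$ eigenvectors. Likewise, it has an orthonormal basis $(v_p')$ with $\langle v'_p,Hv'_p\rangle\le q_{k_p}$, each $v_p'$ lying in the span of the last $d+1-k_p$ eigenvectors. Taking traces over $L$, equality in (6) forces equality in all these estimates. The basis vectors are then eigenvectors, and so

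$$H_j=H_j'\oplus H_j'',\qquad \lambda(H_j')=(b_{ji})_{i\in I_j},\qquad \lambda(H')=(q_k)_{k\in K},$$

where $H'=\sum_jw_jH_j'$. By Theorem 2.1, both blocks may be taken over the given field.

The matrix $H'$ has simple spectrum. If it commuted with every $H_j'$, these matrices would be simultaneously diagonal, and one of the forms (12) would vanish. So $H'$ fails to commute with some $H'_j$.

Now put $P_j=I+\epsilon H_j$ for small $\epsilon>0$. By (2), $C=I+\epsilon Z$ with $Z$ bounded as $\epsilon\downarrow0$. Equation (4) is equivalent to $C^2=\sum_jw_j(CP_j^2C)^{1/2}$. Expanding it gives $2Z=Z+H+O(\epsilon)$, that is,

$$C=I+\epsilon H+O(\epsilon^2).$$

By (4), $C=C'\oplus C''$, where $(C')^2$ is the barycenter of the first blocks. The entries of $q$ are distinct, so for small $\epsilon$ the eigenvalues of $C'$ are exactly the $c_k$ with $k\in K$. The tuple $(I+\epsilon H_j')$ is not stationary. Proposition 2.3 therefore gives

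$$\sum_{k\in K}c_k=\operatorname{tr}C'<\sum_jw_j\operatorname{tr}(I+\epsilon H_j')=\sum_jw_j\sum_{i\in I_j}a_{ji},$$

where $a_j=\lambda(P_j)$. □

## 4. The range of an eigenvalue

We need the most balanced point of $\mathcal H(a)$. It is the point of minimal norm familiar from the theory of moment maps [13]. We include a short proof of the properties that we use. The symbol $\prec$ denotes majorization.

**Lemma 4.1.** *There is $h(a)\in\mathcal H(a)$ with $h(a)\prec q$ for every $q\in\mathcal H(a)$. It equals $\lambda(Q)$ for a stationary tuple.*

*Proof.* Let $\phi$ be smooth with $\phi''>0$. Since $\mathcal H(a)$ is compact and convex, $\sum_i\phi(q_i)$ has a unique minimizer $h_\phi$ there. Choose $(P_j)$ realizing it.

Replace one $P_j$ by $e^{t\Xi}P_je^{-t\Xi}$, where $\Xi^*=-\Xi$, and differentiate $\operatorname{tr}\phi(Q)$ at $t=0$. This gives $\operatorname{tr}(\Xi[P_j,\phi'(Q)])=0$ for all such $\Xi$, so $[P_j,\phi'(Q)]=0$. As $\phi'$ is injective, the tuple is stationary. Thus $h_\phi$ lies in the finite set of Proposition 2.3.

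For $\phi_t(x)=(1-t)x^2+t\phi(x)$ with $0\le t\le1$, uniqueness and compactness make $t\mapsto h_{\phi_t}$ continuous. It is therefore constant. Hence a single point $h(a)$ is the minimizer for every $\phi$. By approximation, it minimizes $\sum_i(q_i-s)_+$ for every real $s$. Together with the trace identity, this is the asserted majorization. □

Let $a^{\le k}$ be obtained by keeping the entries $1,\dots,k$ of each $a_j$, and $a^{\ge k}$ by keeping the entries $k,\dots,d$.

**Theorem 4.2.** *Fix $1\le k\le d$, and put $u=h(a^{\le k})\in\mathbb R^k$ and $v=h(a^{\ge k})\in\mathbb R^{d-k+1}$. Then*

$$\{c_k:c\in\mathcal W(a)\}=\{q_k:q\in\mathcal H(a)\}=[v_1,u_k]. \tag{13}$$

*Thus the range of $\lambda_k(\Omega)$ is exactly $[v_1^2,u_k^2]$. Moreover,*

$$\max_{c\in\mathcal W(a)}\prod_{i\le k}c_i=\prod_{i\le k}u_i,\qquad \min_{c\in\mathcal W(a)}\sum_{i\ge k}c_i^2=\|v\|^2. \tag{14}$$

*Proof. Upper bounds.* Let $q=\lambda(Q)\in\mathcal H(a)$, and compress to the span of the first $k$ eigenvectors of $Q$. Cauchy interlacing and Lemma 2.2 give $q'\in\mathcal H(a^{\le k})$ with $(q_1,\dots,q_k)\le q'$. Since $u\prec q'$, we obtain $q_k\le u_k$ and $\prod_{i\le k}q_i\le\prod_{i\le k}u_i$. By Theorem 3.3(i), both bounds also hold on $\mathcal W(a)$.

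*Lower bounds.* Let $c\in\mathcal W(a)$, and apply Lemma 3.1 with $L=G_{d-k+1}$. Then $\lambda(Y)=(c_k^2,\dots,c_d^2)$. Counting dimensions gives $\dim(L\cap F^j_{k-1+p})\ge p$, so $\lambda(R_j)\ge(a_{jk},\dots,a_{jd})$. By Lemma 2.2, $\lambda(R)\ge q''$ for some $q''\in\mathcal H(a^{\ge k})$. Lemma 3.2(a), (b) and $v\prec q''$ now yield

$$c_k\ge\lambda_1(R)\ge q_1''\ge v_1,\qquad \sum_{i\ge k}c_i^2\ge\operatorname{tr}R^2\ge\|q''\|^2\ge\|v\|^2.$$

For $q=\lambda(Q)\in\mathcal H(a)$, compression to the last $d-k+1$ eigenvectors of $Q$ and Cauchy interlacing give $q_k\ge v_1$ in the same way.

*Attainment.* Take a stationary tuple realizing $u$, and adjoin to its $j$th member the diagonal block $\operatorname{diag}(a_{j,k+1},\dots,a_{jd})$. The resulting tuple is stationary, so its vector $\lambda(Q)$ belongs to $\mathcal W(a)\cap\mathcal H(a)$. This vector contains the entries of $u$, and hence its $i$th entry is at least $u_i$ for $i\le k$. Both upper bounds are therefore attained. A stationary tuple realizing $v$, with the blocks $\operatorname{diag}(a_{j1},\dots,a_{j,k-1})$ adjoined, likewise attains both lower bounds.

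Finally, $\Omega$ is continuous on the product of the orbits of the $A_j$, being the unique minimizer in the fixed compact set $\mathcal D$. These orbits are connected over either field. So both sets in (13) are intervals. □

The endpoints $u_1^2$ for $k=1$ and $v_1^2$ for $k=d$ are $\beta_*$ and $\alpha_*$. The remaining endpoints can be computed as follows.

**Corollary 4.3.** *For rational $\omega$ and $a$, the endpoints in (13) can be computed in polynomial time. For $n=2$ they are*

$$v_1=\max_{i+l=d+k}(w_1a_{1i}+w_2a_{2l}),\qquad u_k=\min_{i+l=k+1}(w_1a_{1i}+w_2a_{2l}).$$

*For every $n$, put $g=\sum_jw_ja_j$ and $\theta=\max_jw_j(a_{j1}-a_{jd})$. Then*

$$0\le\frac1k\sum_{i\le k}g_i-u_k\le\theta,\qquad 0\le v_1-\frac1{d-k+1}\sum_{i\ge k}g_i\le\theta.$$

*Proof.* By (13) and Theorem 2.1, the endpoints are values of linear programs of polynomial size. For $n=2$, the range of one eigenvalue of a Hermitian sum is the classical interval in [7, formula (13)].

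Call the difference between the largest and smallest entries of a vector its spread. The spread of a sum of two oppositely ordered vectors is at most the larger of their spreads. Adding the truncated vectors $w_ja_j$ one at a time in this way gives points of $\mathcal H(a^{\le k})$ and $\mathcal H(a^{\ge k})$ with spread at most $\theta$. By Lemma 4.1, $u$ and $v$ also have spread at most $\theta$. The means of their entries are the displayed averages of $g$. □

For equal weights and uniformly bounded spectra, the two explicit averages thus give the exact endpoints up to $O(1/n)$.

## 5. Hardness of the joint problem

Proposition 2.3 shows that the hyperplane containing $\mathcal H(a)$ meets $\mathcal W(a)$ in a finite set. We now show that this set encodes hard combinatorial problems. All inputs are rational, and distances between vectors are taken in the maximum norm.

**Theorem 5.1.** *Let the weights be equal. Over either field, the following hold.*

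(i) *For $d=2$ and variable $n$, deciding whether $c\in\mathcal W(a)$ is NP-hard.*

(ii) *Let $n=2$, let $d$ vary, and fix $\kappa>1$. There is $\gamma>0$ such that, for $a_1,a_2,c$ with entries in $[1,\sqrt\kappa]$, it is NP-hard to distinguish $c\in\mathcal W(a)$ from $\operatorname{dist}(c,\mathcal W(a))>d^{-\gamma}$.*

*Proof.* (i) We reduce from Subset Sum [8, SP13]. Let $x_1,\dots,x_n$ be positive integers with sum $s$, and let $0<t<s$ be the target. We may assume $2t\ne s$, since adjoining the number $t+1$ does not change the answer. Put $a_j=(1+x_j,1)$, and let $c$ have the entries $1+t/n$ and $1+(s-t)/n$.

A subset with sum $t$ gives diagonal data realizing $c$. Conversely, suppose that $c$ is realized. Then $\operatorname{tr}C=\operatorname{tr}Q$, so $C=Q$ commutes with all the $P_j$. Since $c_1\neq c_2$, all the $P_j$ are diagonal in an eigenbasis of $C$. The diagonal entry $1+t/n$ exhibits a subset with sum $t$.

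(ii) We reduce from Numerical Matching with Target Sums [8, SP17]. Given positive integers $x_i,y_i,z_i$ for $1\le i\le d$, this problem asks for permutations $\pi,\rho$ with $x_{\pi(i)}+y_{\rho(i)}=z_i$ for all $i$. It is strongly NP-complete, so the largest of these integers, $N$, may be assumed bounded by a fixed polynomial in $d$. We may also assume that $d\ge2$, that the three lists are decreasing, and that $\sum z_i=\sum x_i+\sum y_i$.

Fix a positive integer $m$ with $1+2/m\le\sqrt\kappa$, and put

$$a_{1i}=mN+2x_i,\qquad a_{2i}=mN+2y_i,\qquad c_i=mN+z_i,$$

$$\Lambda=(m+2)N,\qquad \epsilon=\frac1{256\,d\Lambda^3},\qquad \eta=\frac1{8\Lambda}.$$

A matching gives diagonal data realizing $c$. Conversely, suppose that data with spectra $a$ have barycenter $C^2$, where $\lambda(C)$ is within $\epsilon$ of $c$. We show that a matching exists.

Since $\operatorname{tr}Q-\operatorname{tr}C\le d\epsilon$, inequality (8) gives

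$$\|M_j-P_j\|_F\le(4\Lambda d\epsilon)^{1/2}=\eta,\qquad \|C-Q\|_F\le\eta.$$

We have $CM_j=M_j^*C$, and $\|C\|\le\Lambda$ by (2). Hence

$$\|[C,P_1]\|_F=\|C(P_1-M_1)-(P_1-M_1)^*C\|_F\le2\Lambda\eta.$$

Let $Z$ have the eigenvectors of $C$ and the eigenvalues $c$. Then $\|Z-C\|_F\le\sqrt d\,\epsilon\le\eta$, and therefore

$$\|[Z,P_1]\|_F\le4\Lambda\eta=\tfrac12,\qquad \|2Z-P_1-P_2\|_F\le4\eta\le\tfrac12.$$

Let $P_1'$ be the block diagonal part of $P_1$ with respect to the eigenspaces of $Z$, and put $P_2'=2Z-P_1'$. Distinct eigenvalues of $Z$ differ by at least one, so

$$\|P_1'-P_1\|_F\le\|[Z,P_1]\|_F\le\tfrac12,\qquad \|P_2'-P_2\|_F\le1.$$

The matrices $Z,P_1',P_2'$ commute. Diagonalize them simultaneously and apply Weyl's perturbation theorem. We obtain permutations $\pi,\rho$ with

$$2\,|x_{\pi(i)}+y_{\rho(i)}-z_i|=|a_{1,\pi(i)}+a_{2,\rho(i)}-2c_i|\le\tfrac32.$$

The left side is an even integer, so it vanishes.

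Finally, divide $a_1,a_2,c$ by $mN$. The entries then lie in $[1,\sqrt\kappa]$. By homogeneity, the gap becomes $\epsilon/(mN)$, which is at least $d^{-\gamma}$ for some $\gamma$ depending only on $\kappa$. □

## 6. Examples

**Example 6.1.** For $n=d=2$, the set $\mathcal W(a)$ is explicit. Put

$$x=w_1a_1,\quad y=w_2a_2,\quad A=w_1^2A_1,\quad B=w_2^2A_2,\quad T=B\#A^{-1}.$$

By (4), $\Omega=(I+T)A(I+T)$. The matrix $TA$ has square $BA$ and determinant $\Delta=x_1x_2y_1y_2$. With $\tau=\operatorname{tr}TA$, the Cayley–Hamilton theorem gives

$$\tau T=B+\Delta A^{-1},\qquad \tau^2=\operatorname{tr}AB+2\Delta.$$

So $\tau$ fills the interval from $\tau_-=x_1y_2+x_2y_1$ to $\tau_+=x_1y_1+x_2y_2$. Computing the trace and determinant of $\Omega$, we find

$$(c_1\pm c_2)^2=(x_1\pm x_2)^2+(y_1\pm y_2)^2+2\Big(\tau\pm\frac{\tau_+\tau_-}{\tau}\Big).$$

If $x_1>x_2$ and $y_1>y_2$, this is an arc that meets the segment $\mathcal H(a)$ only at its two ends.

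**Example 6.2.** Let $n=d=3$, with equal weights and $a_j=(3,2,1)$ for every $j$. Cyclic shifts give $h(a)=(2,2,2)$. Three rank-one projections in the plane, at mutual angles of $60^\circ$, have average $I/2$. Hence $h(a^{\le2})=(\frac52,\frac52)$ and $h(a^{\ge2})=(\frac32,\frac32)$. Table 1 lists the resulting enclosures.

TABLE 1. Enclosures for $c_k=\lambda_k(\Omega)^{1/2}$ in Example 6.2.

| | $c_1$ | $c_2$ | $c_3$ |
|---|---|---|---|
| Löwner interval (2) | $[1,3]$ | $[1,3]$ | $[1,3]$ |
| Weyl inequalities (3) | $[5/3,3]$ | $[4/3,8/3]$ | $[1,7/3]$ |
| Exact range (13) | $[2,3]$ | $[3/2,5/2]$ | $[1,2]$ |

For commuting data, $c_2$ is a multiple of $1/3$. Both of its extreme values therefore require noncommuting data.

## 7. Concluding remarks and future work

The spectra of the data determine an exact, efficiently computable interval for each eigenvalue of the barycenter. Unless $\mathrm P=\mathrm{NP}$, they admit no polynomial-time test for the eigenvalues taken together.

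The results also apply to the Lim–Pálfia power mean of order $1/2$, the unique positive definite solution of $X=\sum_jw_j\,X\#B_j$ [18]. Indeed, given (4), the matrix $B_j=CT_j^2C$ has the same spectrum as $A_j$, and $X\#B_j=CT_jC$. So $X$ is the power mean of the $B_j$. Conversely, if $X=C^2$ is that power mean, then (4) holds with $T_j=(C^{-1}B_jC^{-1})^{1/2}$ and $A_j=T_jXT_j$. The two means therefore have the same attainable spectra. Since the power mean is monotone [18], it follows that for $a\le a'$ every point of $\mathcal W(a)$ lies below a point of $\mathcal W(a')$, although $\Omega$ itself is not monotone [5].

Some questions remain. We do not know whether $\mathcal W(a)$ is the same over $\mathbb R$ and $\mathbb C$, although by (13) its coordinate projections are. The best constant in place of $\sqrt{\min(n,r)}$ is undetermined for an individual Horn system of order $2\le r<d$. It would also be interesting to find the accuracy at which the problem in Theorem 5.1(ii) becomes tractable.
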